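# BOUNDS ON LOSSLESS STRENGTHENING OF HOMOGENEITY CONSTRAINTS FOR CLASSIFICATION ALGORITHMS

Claude

*Autonomous unpublished manuscript*

UDC 519.2

*We bound the factor by which the group of a symmetric universal constraint on $n$ cells can be enlarged without loss of Γ-completeness, the alphabets being arbitrary. The maximum factor is exactly $2^{\lfloor n/4\rfloor}$ for enlargements realized by Γ-complete functional constraints, lies between $2^{0.32n-3}$ and $2^{3n/8}$ in general, and is found exactly for groups of odd order.*

We study how much homogeneity can be imposed on a classification algorithm beyond what the problem prescribes. The question belongs to Rudakov's theory of universal constraints [1, 2], which grew out of Zhuravlev's algebraic approach to recognition [3].

Let $S$ be the set of the $n=q\ell$ cells of a matrix indexed by $q$ classes and $\ell$ control objects. A matrix over an alphabet $U$ is a function $a:S\to U$, and a permutation $g$ of $S$ acts by $(ga)(x)=a(g^{-1}(x))$. Alphabets are arbitrary throughout, so a collection of matrices can be treated as one matrix over a product alphabet. Homogeneity is prescribed by a permutation group $\sigma$ on $S$. The symmetric category $\Sigma(\sigma)$ consists of all mappings $U^S\to V^S$ that commute with $\sigma$.

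A functional signature $\varphi$ assigns to each cell $x$ a label $\lambda(x)$ and a tuple $S_x=(s(x,1),s(x,2),\dots)$ of distinct cells. Cells with equal labels have tuples of equal length. The signature defines the mappings
$$u(a)(x)=f_{\lambda(x)}\big(a(s(x,1)),a(s(x,2)),\dots\big),$$
which form a category $\Phi$ when $\varphi$ is admissible [2, 4]. Of the admissibility conditions, our upper bounds use only the following, where tuples are compared as sets:

(1) $x\in S_x$, and $y\in S_x$ implies $S_y\subseteq S_x$.

By [2], we have $\Phi\subseteq\Sigma(\sigma)$ if and only if $\sigma\le\sigma_\varphi$. Here $\sigma_\varphi$ is the group of permutations $g$ such that

(2) $\lambda(g(x))=\lambda(x)$ and $g(s(x,k))=s(g(x),k)$ for all $x$ and $k$.

We use the completeness notions of [1, 2] in the following form. A matrix is a *base* of a category if every matrix is its image under some mapping of the category. A subcategory is *Γ-complete* if it has the same bases as the whole category. Passing to such a subcategory therefore loses no input on which arbitrary answers can be produced.

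Rudakov [2] found a condition under which $\Phi$ is Γ-complete in $\Sigma(\sigma_\varphi)$. Zorin [4] considered admissible signatures that satisfy this condition and have no stationary cells. He proved that two of them have the same group exactly when they are connected by three elementary transformations. However, a Γ-complete subcategory of $\Sigma(\sigma)$ may have a group larger than $\sigma$, and these transformations cannot reach it from a signature with group $\sigma$. We ask how much larger the group can be.

For functional subcategories the largest index turns out to be $2^{\lfloor n/4\rfloor}$. We construct symmetric subcategories that exceed this for every $n\ge16$, by an exponentially growing factor, and we prove that no subcategory exceeds $2^{3n/8}$. For groups of odd order our lower and upper bounds coincide for every $n$. For unrestricted groups they coincide for $n\le31$, and a gap remains beyond that.

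The problem amounts to bounding the index of the subgroup generated by the elements of prime order in a permutation group. We know of no earlier treatment of this extremal problem. The closest results known to us concern the index of the commutator subgroup [5] and of the subgroup generated by derangements [6].

**Definition 1.** A permutation group $\tau\ge\sigma$ on $S$ is a *lossless extension* of $\sigma$ if $\Sigma(\tau)$ is Γ-complete in $\Sigma(\sigma)$. The largest index $|\tau:\sigma|$ of a lossless extension on $n$ cells is denoted by $F(n)$. We write $F_p(n)$ when $\sigma$ is required to be a $p$-group, and $F_{\rm odd}(n)$ when it is required to have odd order.

This definition accounts for every Γ-complete subcategory $\Psi$ of $\Sigma(\sigma)$. Indeed, if the mappings of $\Psi$ commute with a group $\tau\ge\sigma$, then $\Psi\subseteq\Sigma(\tau)\subseteq\Sigma(\sigma)$, and so $\tau$ is a lossless extension.

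For a finite group $G$, let $\Omega(G)$ be the subgroup generated by all elements of prime order, and put $\iota(G)=|G:\Omega(G)|$. The identity is denoted by $e$. The first lemma is auxiliary and only translates the problem into these terms.

**LEMMA 1.** A group $\tau\ge\sigma$ is a lossless extension of $\sigma$ if and only if $\Omega(\tau)\le\sigma$.

**Proof.** A matrix $a$ is a base of $\Sigma(\sigma)$ exactly when its stabilizer in $\sigma$ is trivial. Indeed, the stabilizer fixes every image of $a$. If it is trivial, then for any $b$ we can put $u(ga)=gb$ for $g\in\sigma$ and send all other matrices to one constant matrix. Since a nontrivial stabilizer in $\tau$ contains an element of prime order, sufficiency follows.

Now let the extension be lossless, and suppose that $\tau\setminus\sigma$ contains elements of prime order. Choose such an element $g$ with the largest number of cycles, fixed cells included. Let $p$ be its order, and let $K$ be the subgroup of $\tau$ that preserves each cycle of $g$ as a set. This is the stabilizer of a matrix, so $K\cap\sigma\ne\{e\}$. Let $N$ be generated by the elements of prime order in $K$ that have more cycles than $g$. Then $N$ is normal in $K$, and $N\le\sigma$.

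If $N=\{e\}$, no nonidentity element of $K$ fixes a cell moved by $g$. Then $K=\langle g\rangle$ and $K\cap\sigma=\{e\}$, a contradiction.

Otherwise $N$ acts nontrivially on some cycle $\Delta$ of length $p$. Being normalized by $g$, it is transitive on $\Delta$. Let $P$ be a Sylow $p$-subgroup of $K$ containing $g$. On each cycle $P$ acts by powers of $g$, so it has exponent $p$. The group $P\cap N$ is a Sylow $p$-subgroup of $N$, and hence contains an element $h$ that agrees with $g$ on $\Delta$. The element $gh^{-1}$ has order $1$ or $p$ and fixes $\Delta$ pointwise, so it lies in $N$. Thus $g\in N\le\sigma$, again a contradiction. Q.E.D.

By Cauchy's theorem, $|\sigma|$ and $|\tau|$ have the same prime divisors in a lossless extension. Hence $F(n)$, $F_p(n)$, and $F_{\rm odd}(n)$ are the maxima of $\iota(G)$ over the permutation groups $G$ of degree $n$ of the corresponding kind. Since $\iota(G\times H)=\iota(G)\iota(H)$, each of these functions is nondecreasing and supermultiplicative in the sense that $F(n+n')\ge F(n)F(n')$.

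We begin with functional subcategories.

**Example 1.** Let $S=\mathbb Z_4$, let $S_x=(x,x+1,x+2,x+3)$, and let $\lambda$ be constant. This signature is admissible, and $\sigma_\varphi$ is the group of shifts. A matrix is a base of $\Phi$ exactly when the four tuples read different words in it, that is, when it is not fixed by the shift by $2$. Thus $\Phi$ is Γ-complete in $\Sigma(\sigma)$, where $\sigma$ is generated by that shift, although $|\sigma_\varphi:\sigma|=2$.

Take $\lfloor n/4\rfloor$ disjoint copies with different labels, and give each remaining cell $x$ the tuple $(x)$ and a label of its own. With $\sigma$ the direct product of the groups of order $2$, the index becomes $2^{\lfloor n/4\rfloor}$. Using $\mathbb Z_9$ and the shift by $3$ instead, we obtain the index $3^{\lfloor n/9\rfloor}$ with $\sigma$ of odd order.

The next lemma shows that these values are best possible. Its proof recovers the completeness condition of [2] and permutations of the kind described in [4, Lemma 1].

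**LEMMA 2.** Let $\varphi$ be admissible, and let $\Phi$ be a Γ-complete subcategory of $\Sigma(\sigma)$. Then $|\sigma_\varphi:\sigma|\le2^{\lfloor n/4\rfloor}$. If $|\sigma|$ is odd, then $|\sigma_\varphi:\sigma|\le3^{\lfloor n/9\rfloor}$.

**Proof.** Put $\tau=\sigma_\varphi$. By Lemma 1 it suffices to bound $\iota(\tau)$. Call a cell *movable* if some element of $\tau$ moves it.

1\. Let $g\in\tau$ and $y=g(x)\ne x$. Draw an arc from $v$ to $g(v)$ for each $v\in S_x$. Let $a$ be a matrix whose level sets are the connected components of the resulting graph on $S$. By (2), every mapping $u$ of $\Phi$ satisfies $u(a)(x)=u(a)(y)$. So $a$ is not a base, and some $h\ne e$ in $\sigma$ preserves every component.

Each component is a directed path or cycle and has at most one cell outside $S_x$. Therefore $h$ moves a cell of $S_x$. By (1) and (2), it moves every $z$ with $x\in S_z$, and in particular it moves $x$. Cells outside $S_x\cup S_y$ are isolated, so any such $z$ lies in $S_x\cup S_y$. Since $|S_y|=|S_x|$, condition (1) gives both $|S_z|\le|S_x|$ and $S_x\subseteq S_z$. We conclude that

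(3) if $x$ is movable and $x\in S_z$, then $S_z=S_x$.

2\. For movable $x$, let $C_x$ be the set of movable cells in $S_x$. By (3), these sets partition the movable cells, and $\tau$ permutes the parts. Let $H_C$ be the group induced on a part $C$ by its stabilizer. By (2), an element fixing one cell of $C$ fixes all of $C$. Thus $H_C$ acts freely, and $|H_C|\le|C|$.

Suppose that $g\in\tau$ and $g(C)\ne C$. Apply step 1 to a cell $x\in C$. The components with more than one cell are the pairs $\{v,g(v)\}$ with $v\in C$. Hence $h$ is an involution that interchanges $C$ and $g(C)$ and fixes the other parts. It follows that $\tau=\Omega(\tau)K$, where $K\le\prod_C H_C$ is the subgroup preserving all parts.

Suppose next that $g$ induces an element of prime order on $C$. Apply step 1 again to $x\in C$. Now $h$ is the identity outside $C$, and $h(x)=g^j(x)\ne x$ for some $j$. Hence $h$ agrees with $g^j$ on $C$. The restriction of $g$ to $C$, extended by the identity, is therefore a power of $h$ and lies in $\Omega(\tau)$. So $K\cap\Omega(\tau)$ contains $\prod_C\Omega(H_C)$, and
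$$\iota(\tau)=|K:K\cap\Omega(\tau)|\le\prod_C\iota(H_C).$$

3\. Let $H$ have order $c$. By Cauchy's theorem, $\iota(H)$ is at most $c$ divided by the product of the distinct primes dividing $c$. For $c<12$ this quotient is $1$, except at $c=4,8,9$, where it is $2,4,3$. For $c\ge12$ it is at most $c/2\le2^{\lfloor c/4\rfloor}$. Thus $\iota(H)\le2^{\lfloor c/4\rfloor}$ in all cases.

For odd $c<18$ the quotient exceeds $1$ only at $c=9$, and for odd $c>18$ it is at most $c/3\le3^{\lfloor c/9\rfloor}$. Thus $\iota(H)\le3^{\lfloor c/9\rfloor}$ for odd $c$. Both assertions follow because $\sum_C|H_C|\le n$. Q.E.D.

We now construct larger extensions. Condition (4) below excludes elements of prime order by the familiar screw-motion device of torsion-free space groups. The quadratic homomorphism (5) is what allows the device to be iterated.

**Definition 2.** Let $m>1$ be a power of the prime $p$. A $p$-group $G$ has *modulus* $m$ if there is an epimorphism $\chi:G\to\mathbb Z_m$ that is nonzero on some element of order $p$.

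**LEMMA 3.** Let $G$ be a transitive $p$-group of degree $d$ with modulus $m$. Then there is a transitive $p$-group $G^*$ of degree $md$ such that
$$\Omega(G^*)\le\Omega(G)^m,\qquad \iota(G^*)\ge p\,\iota(G)^m,$$
where $\Omega(G)^m$ acts on $m$ disjoint copies of the domain of $G$. The group $G^*$ has modulus $m$ if $p$ is odd, and modulus $2m$ if $p=2$.

**Proof.** 1. Index the copies by $i\in\mathbb Z_m$. For $g_i\in G$ and $r\in\mathbb Z_m$, write $(g_0,\dots,g_{m-1};r)$ for the permutation $(i,x)\mapsto(i+r,g_i(x))$. The product of $g=(g_i;r)$ and $h=(h_i;t)$ is $gh=(g_{i+t}h_i;r+t)$. Let $G^*$ be the subgroup defined by

(4) $\displaystyle r=\sum_i\chi(g_i)$.

Its order is $|G|^m$. Choose $w\in G$ with $\chi(w)=1$, and choose $z\in G$ of order $p$ with $\chi(z)\ne0$. The elements $(w,e,\dots,e;1)$ and $(f,f^{-1},e,\dots,e;0)$, $f\in G$, show that $G^*$ is transitive.

2\. Let $(g_i;r)\in G^*$ have order $p$, and suppose that $r\ne0$. Then $r$ has order $p$, and $g_{i+(p-1)r}\cdots g_{i+r}g_i=e$ for all $i$. Apply $\chi$ and sum over representatives $i$ of the cosets of $\langle r\rangle$. This gives $\sum_i\chi(g_i)=0$, contrary to (4).

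Hence $\Omega(G^*)\le\Omega(G)^m$. The inclusion is proper, because $(z,e,\dots,e;0)$ violates (4). Therefore $\iota(G^*)\ge p\,\iota(G)^m$.

3\. For $g=(g_i;r)\in G^*$, put $\mu(g)=\sum_i i\,\chi(g_i)\in\mathbb Z_m$. If also $h=(h_i;t)\in G^*$, then (4) gives
$$\mu(gh)=\sum_j(j-t)\chi(g_j)+\mu(h)=\mu(g)+\mu(h)-rt.$$
Define

(5) $\chi^*(g)=2\mu(g)+r^2$.

For odd $p$ we read this modulo $m$. For $p=2$ we read it modulo $2m$. The latter is legitimate because $m$ is even, so that both $2\mu(g)$ and $r^2$ are well defined modulo $2m$. In either case
$$\chi^*(gh)=2\mu(g)+2\mu(h)-2rt+(r+t)^2=\chi^*(g)+\chi^*(h).$$
The value of $\chi^*$ at $(w,e,\dots,e;1)$ is $1$, so $\chi^*$ is onto. Its value at the element $(z^{-1},z,e,\dots,e;0)$ of order $p$ is $2\chi(z)$, which is nonzero in the target group in both cases. Q.E.D.

Start with the cyclic group $G_0$ of order and degree $p$, which has modulus $p$, and put $G_{k+1}=G_k^*$. The degree of $G_k$ is
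$$d_k=p^{k+1}\quad(p\text{ odd}),\qquad d_k=2^{1+k(k+1)/2}\quad(p=2).$$
By induction, $\log_p\iota(G_k)\ge\sum_{j=1}^k d_k/d_j$, and $\Omega(G_k)$ is elementary abelian with orbits of length at most $p$.

For arbitrary $n$, fill $S$ greedily with disjoint copies of the domains of the groups $G_k$, $k\ge1$, largest first, and take the direct product. If $c_k$ copies of $G_k$ are used, then $\sum_{k\ge j}c_kd_k/d_j=\lfloor n/d_j\rfloor$, because each degree divides the next. Thus

(6) $\displaystyle\log_pF_p(n)\ge\sum_{j\ge1}\lfloor n/d_j\rfloor$.

**Example 2.** Let $q=\ell=4$ and $S=\mathbb Z_4\times\mathbb Z_4$. For $p=2$, the group $G_2$ consists of the $256$ permutations
$$(i,j)\mapsto(i+v_0+v_1+v_2+v_3,\ j+v_i),\qquad v\in\mathbb Z_4^4.$$
The group $\sigma=\Omega(G_2)$ consists of the $8$ permutations that shift an even number of rows by two places. The two groups define the same bases, and the index is $32$. By Lemma 2, no Γ-complete functional subcategory on $16$ cells gives an index above $16$.

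We turn to upper bounds. The next lemma shows that different primes have to share the $n$ cells.

**LEMMA 4.** For every permutation group $G$ of degree $n$ there are integers $n_p\ge0$, indexed by the primes dividing $|G|$, such that
$$\sum_pn_p\le n,\qquad \iota(G)\le\prod_pF_p(n_p).$$

**Proof.** 1. Choose a minimal subgroup $H$ with $H\Omega(G)=G$. Every maximal subgroup $M$ of $H$ contains $H\cap\Omega(G)$, since otherwise $M(H\cap\Omega(G))=H$ and $M\Omega(G)=G$. So $H\cap\Omega(G)$ lies in the Frattini subgroup of $H$ and is nilpotent. Its subgroup $N=\Omega(H)$ is then nilpotent too, and
$$\iota(G)=|H:H\cap\Omega(G)|\le|H:N|.$$

2\. Write $N=N_p\times N_{p'}$, where $N_p$ is the Sylow $p$-subgroup. Both factors are normal in $H$. A point stabilizer in $N$ splits in the same way, so each $N$-orbit $O$ is the product of a transitive $N_p$-set and a transitive $N_{p'}$-set. Consequently, the number of $N_{p'}$-orbits in $O$ is the $p$-part of $|O|$. An element of $N_p$ that preserves all of them fixes $O$ pointwise.

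Let $X_p$ be the set of $N_{p'}$-orbits contained in $N$-orbits of length divisible by $p$, and put $n_p=|X_p|$. The sum of the nontrivial $p$-parts of $|O|$ is at most their product $|O|$. Summing over $O$ gives $\sum_pn_p\le n$.

3\. The group $H$ acts on $X_p$. Its subgroup $N_p$ fixes pointwise the $N$-orbits of length prime to $p$, so by step 2 it acts faithfully on $X_p$. All elements of order $p$ in $H$ lie in $N_p$. Hence a Sylow $p$-subgroup $P$ of $H$ also acts faithfully on $X_p$. The $p$-part of $|H:N|$ is therefore
$$|P:P\cap N|\le\iota(P)\le F_p(n_p).$$
Multiplying over $p$ completes the proof. Q.E.D.

The prime $2$ requires an additional tool. Suppose that $G$ acts on $\{1,\dots,m\}\times\mathbb Z_2$ by permutations of the form
$$(v;r):(i,x)\mapsto(r(i),x+v_i).$$
Let $\bar G$ be the group of the permutations $r$ that occur. Let $B=\{v:(v;e)\in G\}$. This is a binary linear code invariant under $\bar G$, and we identify it with the corresponding subgroup of $\Omega(G)$. A set $J$ of coordinates is an *information set* if restriction to $J$ is a bijection from $B$ onto $\mathbb Z_2^J$. We claim that

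(7) if $r\in\bar G$ satisfies $r^2=e$ and preserves an information set, then every element $(v;r)$ of $G$ lies in $\Omega(G)$.

Indeed, let $r(J)=J$. After multiplying by an element of $B$, we may assume that $v$ vanishes on $J$. The square of $(v;r)$ is the word of $B$ with coordinates $v_i+v_{r(i)}$. This word vanishes on $J$, so it is zero. This proves (7).

**LEMMA 5.** For every prime $p$ we have $\log_pF_p(n)\le\sum_{j\ge2}\lfloor n/p^j\rfloor$. For $p=2$ the term $\lfloor n/8\rfloor$ can be deleted from this sum.

**Proof.** 1. Let $G$ be a $p$-group of degree $n$, and let $W$ be a Sylow $p$-subgroup of the symmetric group containing $G$. Then $\log_p|W|=\sum_{j\ge1}\lfloor n/p^j\rfloor$. The group $W$ contains a subgroup $A$ generated by $\lfloor n/p\rfloor$ disjoint $p$-cycles. Since $G\cap A\le\Omega(G)$, we have $\iota(G)\le|W:A|$. This is the first assertion.

2\. Let $p=2$ and $m=\lfloor n/2\rfloor$. Discard the fixed cell of $W$ if $n$ is odd. Then $W$ consists of all $(v;r)$ with $r$ in a Sylow $2$-subgroup $R$ of the symmetric group of degree $m$, and $|R|=|W:A|$. Fix an information set $J$ for $G$.

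The group $R$ contains a direct product of $\lfloor m/4\rfloor=\lfloor n/8\rfloor$ groups, each acting on its own four coordinates as the symmetry group of a square. Every set of vertices of a square is preserved by some reflection. Choose in each factor a reflection that preserves $J$. These reflections generate an elementary abelian group $E$ of order $2^{\lfloor n/8\rfloor}$. By (7), the full preimage of $\bar G\cap E$ in $G$ lies in $\Omega(G)$. Hence
$$\iota(G)\le|\bar G:\bar G\cap E|\le|R:E|,$$
which is the second assertion. Q.E.D.

In the examples that give (6) for $p=2$, the original group $\sigma$ only interchanges cells within fixed pairs. For such groups, a better choice of the information set brings the upper bound close to (6).

We use the following consequence of Edmonds' intersection theorem [7], in its form for generalized polymatroids [8]. Take the convex hull of the indicator vectors of the bases of a matroid. Impose integer lower and upper bounds on the coordinate sums over a family of sets, any two of which are nested or disjoint. Then all vertices of the resulting polytope are integral. We apply this to the information sets of a code, which are the bases of a matroid.

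**LEMMA 6.** If all orbits of $\Omega(G)$ have length at most $2$, where $G$ has degree $n$, then $\iota(G)\le2^{n/3}$.

**Proof.** 1. The group $\Omega(G)$, and hence $G$, is a $2$-group. The group $G$ permutes the $m\le n/2$ two-element orbits of $\Omega(G)$. It acts faithfully on their union, since the kernel of this action contains no involution. We are therefore in the setting of (7), with $B=\Omega(G)$ and $\iota(G)=|\bar G|$. By (7), no involution of $\bar G$ preserves an information set. So every information set has trivial stabilizer in $\bar G$.

On each of its orbits, $\bar G$ acts inside a Sylow $2$-subgroup of the symmetric group. That subgroup is the automorphism group of a complete rooted binary tree whose leaves form the orbit. Let $R\ge\bar G$ be the direct product of these automorphism groups. Then $|\bar G|$ is at most the length of the $R$-orbit of any information set.

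2\. The average of the indicator vectors of all information sets is $\bar G$-invariant. On the leaves of each tree it therefore has a constant value $\delta$, depending on the tree. Identify a vertex with the set $X$ of leaves below it. Call an information set $J$ *balanced* if
$$\lfloor\delta|X|\rfloor\le|J\cap X|\le\lceil\delta|X|\rceil$$
for all vertices $X$. The average vector satisfies these inequalities. By the result quoted above, it is a convex combination of indicator vectors of balanced information sets. Thus there is a random balanced information set $J$ for which $|J\cap X|$ has mean $\delta|X|$ for every $X$.

3\. For a balanced $J$, the counts $|J\cap X|$ at two sibling vertices differ by at most $1$. So the count at a vertex determines the counts at its children up to order. By induction on height, vertices with equal heights and equal counts carry isomorphic subtrees, with the leaves of $J$ marked.

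The length of the orbit of a marked subtree is the product of the two lengths for its children, doubled when the children are not isomorphic. Hence the $R$-orbit of $J$ has length $2^\nu$, where $\nu$ is the number of internal vertices with an odd count.

4\. Let $\|t\|$ be the distance from $t$ to the nearest integer. The count at $X$ takes at most two consecutive values and has mean $\delta|X|$. It is therefore odd with probability $2\|\delta|X|/2\|$. A tree with $2^k$ leaves has $2^{k-i-1}$ vertices of size $2^{i+1}$, so its contribution to the mean of $\nu$ is
$$2^k\sum_{i=0}^{k-1}2^{-i}\|2^i\delta\|.$$
Group the terms in consecutive pairs and use the inequality $\|t\|+\frac12\|2t\|\le\frac12$. The sum over $i$ is then at most $\frac12(1+\frac14+\frac1{16}+\cdots)=\frac23$. Thus $\nu\le2m/3\le n/3$ for some balanced $J$, and step 1 gives the assertion. Q.E.D.

The sum in step 4 is a partial sum of the Takagi function, whose maximum $2/3$ was found by Kahane [9]. Its appearance in counts of unevenly split vertices of binary trees is also known [10].

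We can now collect the lower and upper bounds.

**THEOREM 1.** The following statements hold for every number $n$ of cells.

1) The maximum of $|\sigma_\varphi:\sigma|$, taken over all groups $\sigma$ and all admissible $\varphi$ with $\Phi$ a Γ-complete subcategory of $\Sigma(\sigma)$, is $2^{\lfloor n/4\rfloor}$. Over groups $\sigma$ of odd order it is $3^{\lfloor n/9\rfloor}$.

2) For every odd prime $p$,
$$\log_pF_p(n)=\sum_{j\ge2}\lfloor n/p^j\rfloor.$$
The number $F_{\rm odd}(n)$ is the maximum of $\prod_{p>2}F_p(n_p)$ over nonnegative integers $n_p$ with $\sum n_p\le n$. For $n\ge3$ it is at most $3^{(n-3)/6}$, with equality when $n$ is a power of $3$.

3) We have $F(n)=F_2(n)$, and
$$\sum_{k\ge1}\Big\lfloor\frac n{2^{1+k(k+1)/2}}\Big\rfloor\ \le\ \log_2F(n)\ \le\ \Big\lfloor\frac n4\Big\rfloor+\sum_{j\ge4}\Big\lfloor\frac n{2^j}\Big\rfloor.$$
In particular, $2^{0.32n-3}<F(n)<2^{3n/8}$, and $F(n)=2^{\lfloor n/4\rfloor+\lfloor n/16\rfloor}$ for $n\le31$.

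4) If all orbits of $\sigma$ have length at most $2$, then every lossless extension of $\sigma$ has index at most $2^{n/3}$. The lower bound in 3) is achieved by groups $\sigma$ of this kind.

**Proof.** Statement 1) follows from Lemma 2 and Example 1.

The first formula in 2) follows from (6) and Lemma 5. The formula for $F_{\rm odd}$ follows from Lemma 4, with direct products giving equality. For odd $p$ and $k\ge p$, Legendre's formula gives $\sum_{j\ge2}\lfloor k/p^j\rfloor\le(k/p-1)/(p-1)$, and so
$$F_p(k)\le p^{(k-p)/(p(p-1))}\le3^{(k-3)/6}.$$
Multiplying over the primes with $n_p\ge p$ gives the stated bound. Equality at powers of $3$ follows from the first formula.

Next we show that $F_{\rm odd}(k)\le F_2(k)$ for all $k$. For $k\le8$ the left side is $1$. For $9\le k\le15$ it is $3$, while $F_2(k)\ge4$. For $k\ge16$, the inequality $\frac16\log_23<\frac9{32}$ and (6) give
$$\log_2F_{\rm odd}(k)\le\frac{k-3}4+\frac k{32}\le\Big\lfloor\frac k4\Big\rfloor+\Big\lfloor\frac k{16}\Big\rfloor\le\log_2F_2(k).$$
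Lemma 4 and the supermultiplicativity of $F_2$ now yield $F(n)=F_2(n)$. The two bounds in 3) are (6) and Lemma 5. The first three terms of the lower bound have sum greater than $41n/128-3$, and the upper bound is less than $n/4+n/8$.

Statement 4) follows from Lemmas 1 and 6 and the construction preceding (6). Q.E.D.

Thus functional constraints achieve the largest possible gain in homogeneity exactly when $n\le15$. By supermultiplicativity, the limit of $n^{-1}\log_2F(n)$ exists. The theorem places it between $\sum_{k\ge1}2^{-1-k(k+1)/2}=0.3208\ldots$ and $0.375$, whereas the corresponding limit for functional constraints is $0.25$. We have not determined its exact value.

## LITERATURE CITED

1. K. V. Rudakov, "Completeness and universal constraints in the correction problem of heuristic classification algorithms," Kibernetika, No. 3, 106-109 (1987).
2. K. V. Rudakov, "Symmetric and functional constraints in the correction problem of heuristic classification algorithms," Kibernetika, No. 4, 73-77 (1987).
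3. Yu. I. Zhuravlev, "On an algebraic approach to the solution of recognition or classification problems," Probl. Kibern., No. 33, 5-68 (1978).
4. D. N. Zorin, "Relationship between homogeneity and independence constraints for classification algorithms," Kibernetika, No. 2, 108-112 (1991).
5. L. G. Kovács and C. E. Praeger, "Finite permutation groups with large abelian quotients," Pacific J. Math., 136, No. 2, 283-292 (1989).
6. R. A. Bailey, P. J. Cameron, M. Giudici, and G. F. Royle, "Groups generated by derangements," arXiv:2004.01950 (2020).
7. J. Edmonds, "Submodular functions, matroids, and certain polyhedra," in: Combinatorial Structures and Their Applications, Gordon and Breach, New York (1970), pp. 69-87.
8. A. Frank and É. Tardos, "Generalized polymatroids and submodular flows," Math. Programming, 42, 489-563 (1988).
9. J.-P. Kahane, "Sur l'exemple, donné par M. de Rham, d'une fonction continue sans dérivée," Enseign. Math., 5, 53-57 (1959).
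10. T. M. Coronado, M. Fischer, L. Herbst, F. Rosselló, and K. Wicke, "On the minimum value of the Colless index and the bifurcating trees that achieve it," J. Math. Biol., 80, 1993-2054 (2020).
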